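\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ysf}{\mathsf Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Approximation of Isomorphic Dynamic Programs]
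{Piecewise Linear Approximation of\\ Isomorphic Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Applying an increasing transformation to lifetime values yields an
    isomorphic dynamic program that can be much easier to approximate.  We
    determine how large the gain can be when the value function is smooth,
    increasing and strongly concave on a box in $\RR^n$, $n \geq 2$.  Without
    a transformation, uniform accuracy $\epsilon$ takes order
    $\epsilon^{-n/2}$ affine pieces on convex cells.  Under the best
    transformation, which can be discontinuous and depend on $\epsilon$, the
    order falls to $\epsilon^{-(n-1)/2}$ if the value function has straight
    expansion paths (Gorman's condition) and is unchanged otherwise.  In the
    second case, using a separate transformation on each cell gives exact
    order $\epsilon^{-(2n-1)/4}$.  For multilinear approximation on uniform
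    grids, we find the exact asymptotic error under the best transformation.
    In the Long--Plosser model, on a cube bounded away from zero, an
    exponential transformation is asymptotically optimal, and its gain is an
    explicit finite constant unless all sectors have equal weight.
\end{abstract}


\maketitle

\section{Introduction}

Dynamic programs with continuous states are usually solved by replacing the
value function with a simpler function.  Piecewise linear functions are among
the most common choices (see, e.g., \citet{judd}, \citet{gmq} or \citet{fw}).
Their accuracy is governed by curvature, and applied researchers often reduce
curvature by changing the units in which value is
measured.\footnote{\citet{gs} approximate the certainty equivalent of the
value function in portfolio problems.  \citet{fvrr} search over a parametric
family of changes of variables to improve perturbation solutions.}
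\citet{sz} have placed this practice on a general footing by showing that
order isomorphisms preserve the optimality properties of dynamic programs.
In a two-sector version of the model of \citet{lp}, they report that an
exponential transformation lowers numerical errors by a factor of about 100.

Their finding leads to an obvious question.  Every increasing transformation
gives an isomorphic program, so could a better one deliver a much larger gain,
or even a faster rate of convergence?  We answer this question for value
functions that are three times continuously differentiable on a box in
$\RR^n$, $n \geq 2$, with positive partial derivatives and negative definite
Hessian.  Errors are uniform and measured in the original units.  The
transformation is an arbitrary strictly increasing map.  It can be tailored to
the value function and to the target accuracy $\epsilon$.

For affine approximation on freely chosen convex cells, the answer turns on a
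condition from consumer theory.  In the original units, the number of cells
needed is of order $\epsilon^{-n/2}$.  We show that a transformation improves
this order if and only if the value function has straight expansion paths, as
in \citet{gorman}.  When it does, the best order is $\epsilon^{-(n-1)/2}$, so
the transformation is worth exactly one state variable.  When it does not, the
gain is a constant factor, which we identify for fine partitions up to a
multiple that depends only on $n$.  In this second case, allowing a different
transformation on each cell is worth exactly half a state variable.

We then turn to multilinear approximation on uniform grids and compute the
exact asymptotic error under the best transformation.  For the Long--Plosser
model on a cube bounded away from zero, the formula shows that no
transformation asymptotically beats the tuning rule in \citet{sz}, provided
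the rule is applied to the right sector.  The largest possible gain is
explicit.  For example, it equals 6 when there are two sectors and one has
twice the weight of the other in the value function.  A different exponent,
combined with conical cells, attains the faster rate.

The closest earlier results concern a fixed function in fixed units.  Building
on \citet{gruber}, \citet{gmq} show that the best uniform error of $N$ cutting
planes for a smooth, strongly convex function is asymptotically proportional
to $N^{-2/n}$, with a constant determined by the integral of the square root
of the Hessian determinant.  \citet{csx} and \citet{mirebeau} give related
estimates for adaptive triangulations.  \citet{davydov} shows that general
convex partitions do not improve the order of piecewise linear approximation,
although they do improve that of piecewise constant approximation (see also
\citealp{dks}).  These results do not control the infimum over
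transformations, since a transformation can oscillate on the scale of the
cells and the transformed function need not have a Hessian.  Our main
contribution is a set of lower bounds that hold for all transformations at
once.

Our upper bounds rely more on known ideas.  Transformations that remove as
much concavity as possible go back to \citet{definetti}, \citet{debreu} and
\citet{kannai}.  The link between degenerate Hessians and ruled graphs is
classical \citep{hn}, as is the order $\epsilon^{-(n-1)/2}$ for polyhedral
approximation of a convex body \citep{dudley}.  For homothetic value functions,
the faster rate corresponds to the familiar device of dropping a state
variable.  The construction that saves half a state variable adapts the
two-stage partitions of \citet{davydov}.

Section~\ref{s:prelim} sets out the environment.  Section~\ref{s:adapt} treats
freely chosen cells and Section~\ref{s:grid} treats uniform grids.
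Section~\ref{s:app} applies the results to multisector models, and
Section~\ref{s:concl} lists some open questions.  Longer proofs are collected
in the appendices.

\section{Preliminaries}\label{s:prelim}

We begin with the class of isomorphisms under study and the property of the
value function that determines their usefulness.  Subscripts on $v$ denote
partial derivatives.  The symbol $|\cdot|$ denotes Euclidean norm, volume or
cardinality, according to its argument.  We write $f \asymp g$ if $f/g$ is
bounded away from zero and infinity as $\epsilon \to 0$.

\subsection{Transformations}

Let $(V, \{T_\sigma\})$ be an abstract dynamic program in the sense of
\citet{ss}, where $V$ is a set of real-valued functions with the pointwise
order and each policy operator $T_\sigma$ is an order-preserving self-map on
$V$.  By a \emph{transformation} we mean any strictly increasing
$F \colon \RR \to \RR$.  The map $g \mapsto F \circ g$ is an order isomorphism
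from $V$ onto its image, and the operators $F T_\sigma F^{-1}$ define an
isomorphic program.  By Theorem~5.1 of \citet{sz}, if the original program is
max-stable with value function $v$, then the new program has value function
$F \circ v$ and the same optimal policies.

Any numerical solution of the new program is therefore an approximation of
$F \circ v$.  The program enters our general results only through $v$, on
which we impose the following conditions throughout.

\begin{assumption}\label{a:v}
    The set $\Ysf$ is a product of $n \geq 2$ nondegenerate compact
    intervals, and $v$ is $C^3$ on a neighborhood of $\Ysf$.  At every point
    of $\Ysf$, all $v_i$ are positive and $H := -D^2 v$ is positive definite.
\end{assumption}

We call a function $w$ \emph{$\epsilon$-accurate under $F$} on
$C \subset \Ysf$ if
\begin{equation}\label{eq:acc}
    F(v(y) - \epsilon) \leq w(y) \leq F(v(y) + \epsilon)
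    \qquad (y \in C).
\end{equation}
When $F^{-1} \circ w$ is defined, this says that
$|F^{-1} \circ w - v| \leq \epsilon$ on $C$.  Decreasing maps, which generate
anti-isomorphisms, are covered by changing the signs of $F$ and $w$.

Given a continuous $A \colon \RR \to \RR$, we set
\begin{equation*}
    F_A(t) := \int_0^t \exp \left( \int_0^s A(x) \diff x \right) \diff s,
    \qquad \text{so that} \quad F_A'' / F_A' = A.
\end{equation*}
The choice $A = 0$ gives the identity, while nonzero constants give
exponential transformations.  The chain rule yields
\begin{equation}\label{eq:hess}
    D^2 (F_A \circ v) = - F_A'(v) \, Q_A,
    \qquad \text{where} \quad
    Q_A := H - A(v) \nabla v \nabla v^\top .
\end{equation}

\begin{remark}
    Some restriction on isomorphisms is unavoidable, since $g \mapsto g - v$
    is an order isomorphism that sends the value function to zero.  We study
    the class used for computation in Section~6.4 of \citet{sz}, along with a
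    cell-by-cell extension.  Nonlinear changes of the state variable are not
    covered.
\end{remark}

\subsection{Expansion Paths}

On $\Ysf$ we define
\begin{equation*}
    d := H^{-1} \nabla v,
    \qquad
    r := \nabla v \cdot d > 0
    \qquad \text{and} \qquad
    a := 1/r.
\end{equation*}
The integral curves of $d$ in the interior of $\Ysf$ are called
\emph{expansion paths}.  The derivative of $\nabla v$ in direction $d$ is
$-\nabla v$, so relative shadow prices are constant along each path.  If $v$
is read as a utility function, these curves are its income expansion paths.
We call $v$ \emph{quasi-homothetic} if all of them are straight.

The function $a$ measures how much convexity $F$ must supply in order to
flatten $v$.  Indeed,
\begin{equation}\label{eq:det}
    \det Q_A = r \det H \cdot (a - A(v)),
\end{equation}
so the Hessian of $F_A \circ v$ is singular at $y$ exactly when
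$A(v(y)) = a(y)$.  Let $\mu$ be the measure on $\Ysf$ with density
$(r \det H)^{1/2}$ and let
\begin{equation*}
    J(A) := \int_\Ysf |\det Q_A|^{1/2} \diff y
          = \int_\Ysf |a - A \circ v|^{1/2} \diff \mu,
    \qquad
    J^* := \inf_{A \text{ continuous}} J(A).
\end{equation*}
We call $J^*$ the \emph{residual curvature} of $v$.

\begin{lemma}\label{l:qh}
    The following statements are equivalent:
    \begin{enumerate}
        \item $v$ is quasi-homothetic.
        \item $\nabla r$ is a multiple of $\nabla v$ at every interior point
            of $\Ysf$.
        \item $a = A \circ v$ on $\Ysf$ for some continuous $A$.
        \item $J^* = 0$.
    \end{enumerate}
\end{lemma}

Appendix~\ref{ss:pqh} contains the proof.

\begin{example}\label{eg:log}
    Let $v(y) = \sum_i \gamma_i \ln y_i + \text{const}$ with all
    $\gamma_i > 0$, and let $\Ysf \subset (0, \infty)^n$.  Then $d(y) = y$
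    and $r = \Gamma := \sum_i \gamma_i$.  Hence $v$ is quasi-homothetic, and
    (iii) holds with $A = 1/\Gamma$.
\end{example}

\section{Adaptive Approximation}\label{s:adapt}

In this section the transformed value function is approximated by affine
functions on convex cells of any shape.  This covers linear interpolation on
arbitrary triangulations, cutting plane methods and discontinuous piecewise
affine fits.

\subsection{Definitions}

An \emph{$(F, \epsilon)$-cell} is a nonempty closed convex subset of $\Ysf$ on
which some affine function is $\epsilon$-accurate under
$F$.\footnote{Closedness is harmless.  If an affine function is
$\epsilon$-accurate on a set, then it is $\epsilon'$-accurate on the closure
for all $\epsilon' > \epsilon$.}  The \emph{mesh} of a family of cells is the
largest of their diameters.  We let
\begin{itemize}
    \item $N_F(\epsilon)$ be the least number of $(F, \epsilon)$-cells that
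        cover $\Ysf$,
    \item $N(\epsilon)$ be the minimum of $N_F(\epsilon)$ over all
        transformations $F$, and
    \item $N_\loc(\epsilon)$ be the least number of cells that cover $\Ysf$
        when each cell can have its own transformation.
\end{itemize}
Clearly $N_\loc \leq N \leq N_\id$.  The count $N_\loc$ corresponds to
state-dependent isomorphisms, which assign each state to a cell and apply that
cell's transformation.  Lower bounds on these counts hold for every algorithm
whose output has the stated form, even one that knows $v$ in advance.

\begin{example}[Original units]\label{eg:id}
    If $y, z$ lie in an $(\id, \epsilon)$-cell $C$ and $m$ is their midpoint,
    then $v(m) - (v(y) + v(z))/2 \leq 2\epsilon$.  Hence $C$ has diameter
    $O(\sqrt \epsilon)$ and, for small $\epsilon$, we have
    $(y - z)^\top H(z) (y-z) \leq 17 \epsilon$.  The integral of
    $(\det H)^{1/2}$ over $C$ is then at most $\epsilon^{n/2}$ times a
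    constant that depends only on $n$.  Together with
    Theorem~\ref{t:const}(i) below, this recovers the standard fact that, for
    small $\epsilon$, the count $N_\id(\epsilon)$ is within a dimensional
    factor of $J(0) \, \epsilon^{-n/2}$.
\end{example}

\subsection{Rates}

Our first result says when a transformation improves on this benchmark, and by
how much.

\begin{theorem}\label{t:rate}
    Let Assumption~\ref{a:v} hold.
    \begin{enumerate}
        \item If $v$ is quasi-homothetic, then
            \begin{equation*}
                N(\epsilon) \asymp N_\loc(\epsilon)
                \asymp \epsilon^{-(n-1)/2}.
            \end{equation*}
            This order is attained by $F_A$, with $A$ as in
            Lemma~\ref{l:qh}(iii), and a minimum of tangent planes to
            $F_A \circ v$.
        \item If $v$ is not quasi-homothetic, then
            \begin{equation*}
                N(\epsilon) \asymp \epsilon^{-n/2}
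                \quad \text{and} \quad
                N_\loc(\epsilon) \asymp \epsilon^{-(2n-1)/4}.
            \end{equation*}
    \end{enumerate}
\end{theorem}

To see the intuition, note that a transformation cannot straighten the level
sets of $v$.  Cells therefore have width $O(\sqrt \epsilon)$ in $n-1$
directions, and a cell of large volume must be stretched along an expansion
path.  This is possible only if $F$ behaves like a function with
$F''/F' = a(y)$ near the value $v(y)$.  A single $F$ can meet this requirement
everywhere only when $a$ is constant on level sets.  Separate transformations
remove the conflict, but a convex cell of width $\sqrt \epsilon$ can follow a
curved path only for a distance of order $\epsilon^{1/4}$.  The proof is in
Appendix~\ref{ss:prate}.

\subsection{Constants}

When the rate cannot be improved, the size of the remaining gain is governed
by residual curvature.

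\begin{theorem}\label{t:const}
    Let Assumption~\ref{a:v} hold.
    \begin{enumerate}
        \item For each continuous $A$, there are covers $\cC_\epsilon$ of
            $\Ysf$ by $(F_A, \epsilon)$-cells, with mesh tending to zero,
            such that
            \begin{equation*}
                \limsup_{\epsilon \to 0} \; \epsilon^{n/2} |\cC_\epsilon|
                \leq n^{n/2} J(A).
            \end{equation*}
        \item If $\epsilon_k \to 0$, the $F_k$ are arbitrary transformations,
            and the $\cC_k$ are covers of $\Ysf$ by
            $(F_k, \epsilon_k)$-cells with mesh tending to zero, then
            \begin{equation*}
                \liminf_{k \to \infty} \; \epsilon_k^{n/2} |\cC_k|
                \geq c_n J^*,
            \end{equation*}
            where $c_n > 0$ depends only on $n$.
    \end{enumerate}
\end{theorem}

In view of Example~\ref{eg:id}, when $J^* > 0$ the best transformation divides
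the number of cells in a fine cover by $J(0)/J^*$, up to a dimensional factor.
A smooth transformation achieves this.  To find it, one chooses $A(t)$ to
approximate $a$ on the level set $\{v = t\}$ under square root loss.  We prove
Theorem~\ref{t:const} in Appendix~\ref{ss:pconst}.

\section{Uniform Grids}\label{s:grid}

Multilinear functions are not affine, so approximation on tensor grids needs
separate treatment.  Here we obtain exact constants.

Let $\Ysf$ be a cube, divided into subcubes of side $h$.  Let $\mathcal M_h$
be the set of continuous functions on $\Ysf$ that, on each subcube, are affine
in each variable separately.  Let $E_h(F)$ be the infimum of all $\epsilon$
such that some $w \in \mathcal M_h$ is $\epsilon$-accurate under $F$ on
$\Ysf$.  Since the values of $w$ at grid points are unrestricted, $E_h(F)$ is
a lower bound on the uniform error of fitted value iteration with multilinear
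interpolation on this grid.  Define
\begin{equation*}
    S(y, \alpha) := \sum_{i=1}^n \left| v_{ii}(y) + \alpha \, v_i(y)^2 \right|
    \qquad (y \in \Ysf, \; \alpha \in \RR).
\end{equation*}

\begin{theorem}\label{t:grid}
    If Assumption~\ref{a:v} holds and $\Ysf$ is a cube, then
    \begin{equation}\label{eq:gridA}
        \lim_{h \to 0} \; h^{-2} E_h(F_A)
        = \frac{1}{16} \max_{y \in \Ysf} S(y, A(v(y)))
    \end{equation}
    for every continuous $A$.  Moreover,
    \begin{equation}\label{eq:gridF}
        \lim_{h \to 0} \; h^{-2} \inf_F E_h(F)
        = \frac{1}{16} \; \inf_{A \text{ continuous}} \;
          \max_{y \in \Ysf} S(y, A(v(y))),
    \end{equation}
    where the infimum on the left is over all transformations.
\end{theorem}

The first formula is a short calculation.  The substance is in the second,
which says that irregular and grid-dependent transformations gain nothing at
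order $h^2$ over fixed smooth ones.  See Appendix~\ref{ss:pgrid}.

\section{Applications}\label{s:app}

We now apply these results to multisector models with Bellman equation
\begin{equation}\label{eq:bell}
    v(y) = \max_{c, X \geq 0}
    \left\{ U(c) + \beta \, \EE \, v(y') \right\}
    \quad \text{subject to} \quad
    c_j + \sum_i X_{ij} = y_j \text{ for all } j.
\end{equation}
Here $\beta \in (0,1)$, and next period's output $y'$ depends on the input
matrix $X$ and an {\sc iid} shock vector $\xi$.  We take the shocks to be
bounded away from zero and infinity.

\subsection{The Long--Plosser Model on a Grid}

Following \citet{lp}, let $U(c) = \sum_i \theta_i \ln c_i$ and
$y_i' = \xi_i \prod_j X_{ij}^{\omega_{ij}}$, where $\theta_i > 0$,
$\omega_{ij} \geq 0$ and $\sum_j \omega_{ij} < 1$.  The value function is the
one in Example~\ref{eg:log}, with weights that solve
$\gamma_j = \theta_j + \beta \sum_i \gamma_i \omega_{ij}$.  The optimal inputs
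are $X_{ij} = \beta \gamma_i \omega_{ij} y_j / \gamma_j$.

\begin{proposition}\label{p:lp}
    If $\Ysf = [y_-, y_+]^n$ with $y_- > 0$, then
    \begin{equation*}
        \lim_{h \to 0} \; h^{-2} \inf_F E_h(F)
        = \frac{1}{16 y_-^2} \min_{m \in \RR}
          \sum_i \gamma_i |m \gamma_i - 1|.
    \end{equation*}
    The same limit is obtained from $F(t) = \exp(t/\gamma_j)$ for some sector
    $j$.  If the weights are not all equal, then
    \begin{equation}\label{eq:gain}
        \lim_{h \to 0} \frac{E_h(\id)}{\inf_F E_h(F)}
        = \frac{\sum_i \gamma_i}
               {\min_j \sum_i \gamma_i |\gamma_i / \gamma_j - 1|}.
    \end{equation}
\end{proposition}

\begin{proof}
    We have $S(y, m) = \sum_i \gamma_i |m \gamma_i - 1| / y_i^2$.  Evaluating
    at $y = (y_-, \ldots, y_-)$ gives a lower bound on the right side of
    \eqref{eq:gridF}, and the best constant $A$ attains this bound.  The
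    function $m \mapsto \sum_i \gamma_i |m \gamma_i - 1|$ is coercive and
    piecewise affine, so it is minimized at one of its kinks $1/\gamma_j$.
    The remaining claims follow from \eqref{eq:gridA} with $A = 1/\gamma_j$
    and $A = 0$.
\end{proof}

The transformation $\exp(t/\gamma_j)$ makes the value function linear in
$y_j$, which is the rule used by \citet{sz}.  With the right choice of $j$,
that rule is asymptotically optimal among all transformations.  If all weights
are equal, it gives a multiple of $\prod_i y_i$ and hence zero error.

With two sectors and $\rho := \gamma_2 / \gamma_1 > 1$, the best choice is
$j = 2$ and the gain \eqref{eq:gain} equals $\rho (\rho + 1)/(\rho - 1)$.
This is 6 when $\rho = 2$, and it is below 100 whenever
$1.03 \leq \rho \leq 97$.  With many sectors the gain can almost disappear.
If one sector has weight $k \geq 2$ and $k^2$ further sectors have weight one,
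then \eqref{eq:gain} equals $(k+1)/(k-1)$.

\begin{remark}
    Proposition~\ref{p:lp} does not contradict the figures in \citet{sz}.  It
    compares best approximations as $h \to 0$ with $y_-$ fixed.  Their
    experiment compares two runs of fitted value iteration with
    $h \approx 0.04$ and $y_- = 10^{-7}$, which is far from this limit.
\end{remark}

\subsection{Attaining the Faster Rate}

With unequal weights, a uniform grid with $N$ points has error at least of
order $N^{-2/n}$ under every transformation.  Theorem~\ref{t:rate} shows that
$N^{-2/(n-1)}$ is possible with better cells and the exponent $1/\Gamma$.  We
check that value iteration reaches this rate, using the nonexpansiveness
argument of \citet{gordon}.

Let $\Ysf = [e^{-R}, e^R]^n$.  Under the optimal policy,
$\ln y_i' - \sum_j \omega_{ij} \ln y_j$ is bounded, so $\Ysf$ is invariant
once $R$ is large.  Fix such an $R$, and let $T$ be the Bellman operator with
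choices restricted to those that keep $y'$ in $\Ysf$.  Then $Tv = v$ on
$\Ysf$.

Triangulate the faces $\{z \in \Ysf : \max_i z_i = e^R\}$ with mesh $\eta$,
using $N = O(\eta^{-(n-1)})$ vertices $z_k$.  Each $y \in \Ysf$ equals $sz$
for a unique $s \in (0, 1]$ and $z$ in these faces.  Let $p_k(y)$ be $s$ times
the $k$-th barycentric coordinate of $z$, and set
\begin{equation*}
    (Lg)(y) := \Gamma \ln \sum_k p_k(y) \exp(g(z_k) / \Gamma).
\end{equation*}
Thus $L$ is linear interpolation on cones, carried out in transformed units.

\begin{proposition}
    The operator $LT$ is a contraction of modulus $\beta$ on the continuous
    functions on $\Ysf$.  Its fixed point $\bar v$ satisfies
    $\|\bar v - v\|_\infty = O(N^{-2/(n-1)})$.
\end{proposition}

\begin{proof}
    The operator $LT$ is order-preserving and $LT(g + c) = LTg + \beta c$ for
    constants $c$.  This gives the first claim, along with
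    $\|\bar v - v\|_\infty \leq \|Lv - v\|_\infty / (1 - \beta)$.  The
    function $f = \exp(v / \Gamma)$ is smooth, positive and homogeneous of
    degree one, so
    $\sum_k p_k(y) f(z_k) = s (f(z) + O(\eta^2)) = f(y)(1 + O(\eta^2))$.
    Hence $\|Lv - v\|_\infty = O(\eta^2)$.
\end{proof}

\subsection{Heterogeneous Curvature}

The faster rate is fragile.  In \eqref{eq:bell}, let
$U(c) = \sum_i c_i^{\rho_i} / \rho_i$ and $y_i' = \xi_i X_{ii}$, where
$0 < \rho_i < 1$ and $\beta \, \EE \, \xi_i^{\rho_i} < 1$.  The problem
separates into $n$ savings problems of the type solved by \citet{ls}, and
$v(y) = \sum_i k_i y_i^{\rho_i} / \rho_i$ for positive constants $k_i$.
Assumption~\ref{a:v} holds on every box in $(0, \infty)^n$, and
\begin{equation*}
    r(y) = \sum_i \frac{k_i y_i^{\rho_i}}{1 - \rho_i},
    \qquad
    \frac{\partial r}{\partial y_i} = \frac{\rho_i}{1 - \rho_i} \, v_i .
\end{equation*}
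By Lemma~\ref{l:qh}, the value function is quasi-homothetic if and only if all
$\rho_i$ are equal.  As soon as two of them differ, Theorem~\ref{t:rate} gives
$N(\epsilon) \asymp \epsilon^{-n/2}$.

\section{Conclusion}\label{s:concl}

For smooth, increasing and strongly concave value functions, a change of units
improves the rate of piecewise affine approximation only under Gorman's
condition, and then by exactly one dimension.  On uniform grids, the best
asymptotic error is given by an explicit formula.

Two questions remain open.  Our proofs use strong concavity and smoothness, so
they do not settle models with kinks or nonconcavities.  We also do not know
which value functions admit a faster rate when affine pieces are replaced by
polynomials of higher degree.

\appendix

\section{The Geometry of Cells}\label{app:cells}

This appendix describes what a cell can look like when nothing is known about
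the transformation.  The arguments do not use the shape of $\Ysf$, and they
use positivity of the $v_i$ only through $\nabla v \neq 0$.  Since $r$, $a$,
$\mu$ and the notion of a cell are unaffected by invertible linear changes of
the state variable, we can make such changes freely.

\subsection{Volume and Direction}

Let $C$ be an $(F, \epsilon)$-cell with nonempty interior and affine function
$\ell$.  Let $p$ be the unit vector in the direction of $\nabla \ell$, or any
unit vector if $\ell$ is constant.  Because $F$ is strictly increasing,
\eqref{eq:acc} gives
\begin{equation}\label{eq:ridge}
    y, z \in C \text{ and } p \cdot y \leq p \cdot z
    \quad \implies \quad
    v(y) \leq v(z) + 2 \epsilon .
\end{equation}
We attach the following objects to $C$.
\begin{itemize}
    \item $P$ is the orthogonal projection onto $p^\perp$.  A \emph{section}
        is the intersection of $C$ with a hyperplane parallel to $p^\perp$.
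    \item The points $z_0$ and $z_1$ minimize and maximize $p \cdot y$ on
        $C$.  We set $u := z_1 - z_0$ and $W := p \cdot u > 0$.
    \item By the theorem of \citet{john}, there are a point $c$ and an
        ellipsoid $\mathcal E$ centered at zero with
        $c + \mathcal E \subset C \subset c + n \mathcal E$.  We set
        $C' := (c + C)/2$ and $g := \max_{C'} |P \nabla v|$.
\end{itemize}

\begin{lemma}\label{l:vol}
    If the eigenvalues of $H$ are at least $\lambda > 0$ on $C$, then every
    section has diameter at most $4 \sqrt{\epsilon / \lambda}$, and
    \begin{equation}\label{eq:vol}
        |C| \max \{ \sqrt \epsilon, \, g \} \leq K_0 W \epsilon^{n/2},
    \end{equation}
    where $K_0 \geq 1$ depends only on $n$ and $\lambda$.
\end{lemma}

\begin{proof}
    If $y, z$ lie in one section and $m$ is their midpoint, then
    \begin{equation*}
        \lambda |y - z|^2 / 8 \leq v(m) - (v(y) + v(z))/2 \leq 2 \epsilon
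    \end{equation*}
    by \eqref{eq:ridge}.  This proves the first claim.

    Let $D := \mathcal E \cap p^\perp$ and let $|D|$ be its
    $(n-1)$-dimensional volume.  Among parallel sections of an ellipsoid the
    central one is largest, so $|C| \leq n^{n-1} W |D|$.  By the first claim,
    $D$ has diameter at most $4 \sqrt{\epsilon / \lambda}$.  If $y \in C'$
    and $x \in D$, then $y \pm x/2 \in C$.  Hence \eqref{eq:ridge} and
    concavity give
    \begin{equation*}
        -2 \epsilon \leq v(y \pm x/2) - v(y) \leq \pm \nabla v(y) \cdot x / 2 .
    \end{equation*}
    If $g > 0$, choosing $y$ to attain $g$ shows that $D$ lies in a slab of
    width $8 \epsilon / g$ within $p^\perp$.  Therefore
    \begin{equation*}
        |D| \leq \big( 4 \sqrt{\epsilon / \lambda} \big)^{n-2}
        \min \big\{ 4 \sqrt{\epsilon / \lambda}, \; 8 \epsilon / g \big\},
    \end{equation*}
    and \eqref{eq:vol} follows.
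\end{proof}

When working with sequences of cells, we omit the index.

\begin{lemma}\label{l:dir}
    Suppose that a sequence of cells with nonempty interior shrinks to $y_0$,
    that $H(y_0) = I$, and that $g = O(W)$.  Then $P \nabla v(y_0) \to 0$ and
    $|Pu| \leq 4g + o(W)$.
\end{lemma}

\begin{proof}
    The first claim holds because $|P \nabla v(c)| \leq g \to 0$ and
    $c \to y_0$.  For the second, the gradients at the points $(c + z_1)/2$
    and $(c + z_0)/2$ of $C'$ differ by $-u/2 + o(|u|)$.  Hence
    $|Pu| \leq 4g + o(|u|)$.  Since $|u| \leq W + |Pu|$, we get $|u| = O(W)$,
    and the claim follows.
\end{proof}

\subsection{Cells Determine the Curvature of the Transformation}

Fix $K_0$ as in Lemma~\ref{l:vol} with $\lambda = 1/2$, and set
\begin{equation*}
    K := \max \{ 65 K_0^2, \; 8 \cdot 32^{(n-1)/2} \}.
\end{equation*}
Given $F$, $\epsilon$ and $M > 0$, we call $y \in \Ysf$ \emph{$M$-regular} if
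there is a $C^2$ function $G$ on
$[v(y) - M \sqrt \epsilon, \, v(y) + M \sqrt \epsilon]$ such that, for all $t$
in this interval,
\begin{equation}\label{eq:reg}
    G'(t) > 0,
    \quad
    F(t - \epsilon) \leq G(t) \leq F(t + \epsilon)
    \quad \text{and} \quad
    \left| \frac{G''(t)}{G'(t)} - a(y) \right| \leq \frac{K}{M^2}.
\end{equation}

\begin{lemma}\label{l:reg}
    For each $M > 0$ there is a $\delta > 0$ with the following property.  If
    $F$ is any transformation, $\epsilon \leq \delta$, and $C$ is an
    $(F, \epsilon)$-cell of diameter at most $\delta$, then all points of $C$
    outside a Borel set of $\mu$-measure at most $K M \epsilon^{n/2}$ are
    $M$-regular.
\end{lemma}

\begin{proof}
    If not, the conclusion fails along a sequence of triples
    $(F, \epsilon, C)$ such that $\epsilon \to 0$ and $C$ shrinks to some
    $y_0$.  We have $\mu(C) > M \epsilon^{n/2}$, since otherwise $C$ itself
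    could serve as the exceptional set.  Choose coordinates with $H(y_0) = I$
    and let $b := |\nabla v(y_0)|$.  Then $a(y_0) = 1/b^2$ and the density of
    $\mu$ at $y_0$ is $b$.  Eventually the density is at most $2b$ on $C$ and
    Lemma~\ref{l:vol} applies with $\lambda = 1/2$.  Hence
    \begin{equation}\label{eq:gW}
        \max \{ \sqrt \epsilon, \, g \} \leq 2 K_0 b W / M .
    \end{equation}
    In particular, $\epsilon = o(W)$ and $g = O(W)$.  Lemma~\ref{l:dir} gives
    $|p \cdot \nabla v(y_0)| \to b$ and $|Pu| / W \leq 8 K_0 b / M + o(1)$.

    Let $\phi(s) := v(z_0 + su)$ for $s \in [0,1]$.  Writing $u = Wp + Pu$,
    we obtain $\phi' = (p \cdot \nabla v(y_0) + o(1)) W$ uniformly in $s$.
    Thus $|\phi(1) - \phi(0)| > 2 \epsilon$ eventually.  This rules out a
    constant $\ell$ and, by \eqref{eq:ridge}, forces
    $p \cdot \nabla v(y_0) > 0$.  Consequently, uniformly in $s$,
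    \begin{equation}\label{eq:phi}
        \phi' = (b + o(1)) W
        \quad \text{and} \quad
        -\phi'' = (1 + o(1)) (W^2 + |Pu|^2).
    \end{equation}
    Define $G(t) := \ell(z_0 + \phi^{-1}(t) u)$ on $[\phi(0), \phi(1)]$.  It
    satisfies the first two conditions in \eqref{eq:reg}.  Also
    $(G''/G') \circ \phi = -\phi'' / (\phi')^2$, so, uniformly over
    $y \in C$,
    \begin{equation*}
        \left| \frac{G''}{G'} - a(y) \right|
        \leq \frac{|Pu|^2}{b^2 W^2} + o(1)
        \leq \frac{64 K_0^2}{M^2} + o(1).
    \end{equation*}
    Eventually, then, every $y \in C$ with
    $\phi(0) + M \sqrt \epsilon \leq v(y) \leq \phi(1) - M \sqrt \epsilon$ is
    $M$-regular.

    Take any other $y \in C$.  It shares a section with some $z_0 + su$, and
    $|v(y) - \phi(s)| \leq 2 \epsilon$ by \eqref{eq:ridge}.  So $\phi(s)$ is
    within $M \sqrt \epsilon + 2 \epsilon$ of $\phi(0)$ or $\phi(1)$.  By
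    \eqref{eq:phi}, such points eventually lie in two slabs orthogonal to
    $p$, each of thickness $2 M \sqrt \epsilon / b$.  Sections have volume at
    most $(32 \epsilon)^{(n-1)/2}$ and the density is at most $2b$.  These
    points therefore have measure at most
    $8 \cdot 32^{(n-1)/2} M \epsilon^{n/2}$, a contradiction.
\end{proof}

\begin{lemma}\label{l:comp}
    Let $K_1 := 2K + 33$.  For each $M > 0$ there is a $\delta > 0$ such
    that, if $\epsilon \leq \delta$, $v(y) = v(z)$, and $y, z$ are
    $M$-regular for the same $F$, then $|a(y) - a(z)| \leq K_1 / M^2$.
\end{lemma}

\begin{proof}
    Let $G_1, G_2$ be the functions in \eqref{eq:reg} for $y, z$, and let
    $A_i := G_i''/G_i'$.  The $A_i$ are bounded by a constant that depends
    only on $M$ and $v$, so all estimates below are uniform in $F$, $y$ and
    $z$.  Let $I$ be the closed interval of length $M \sqrt \epsilon$
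    centered at $v(y)$.  For small $\epsilon$ and $t \in I$,
    \begin{equation*}
        G_2(t - 2 \epsilon) \leq F(t - \epsilon) \leq G_1(t)
        \leq F(t + \epsilon) \leq G_2(t + 2 \epsilon).
    \end{equation*}
    Hence $\chi := G_2^{-1} \circ G_1$ is $C^2$ on $I$ and
    $|\chi(t) - t| \leq 2 \epsilon$.  The mean of $\chi'$ over $I$ is
    $1 + O(\sqrt \epsilon)$.  The oscillation of
    $\ln \chi' = \ln G_1' - (\ln G_2') \circ \chi$ is $O(\sqrt \epsilon)$.
    It follows that $\chi' = 1 + o(1)$, and so
    \begin{equation*}
        \chi'' = \chi' \, (A_1 - \chi' \, A_2 \circ \chi)
               = A_1 - A_2 \circ \chi + o(1).
    \end{equation*}
    The second difference of $\chi$ at the endpoints and midpoint of $I$ is
    at most $8 \epsilon$ in absolute value.  Thus $|\chi''| \leq 32 / M^2$
    somewhere in $I$.  Now \eqref{eq:reg} gives
    $|a(y) - a(z)| \leq (2K + 32)/M^2 + o(1)$.
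\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{l:qh}}\label{ss:pqh}

Let $D^3 v[d,d]$ be the vector with entries $\sum_{j,k} v_{ijk} d_j d_k$.
Differentiating $r = \nabla v^\top H^{-1} \nabla v$, and then differentiating
$Hd = \nabla v$ in direction $d$, we find that
\begin{equation}\label{eq:third}
    \nabla r = D^3 v[d,d] - 2 \nabla v
    \quad \text{and} \quad
    H \, (Dd) d = D^3 v[d,d] - \nabla v = \nabla r + \nabla v .
\end{equation}
The expansion paths are straight if and only if $(Dd)d$ is a multiple of $d$
throughout the interior.  Since $Hd = \nabla v$, this shows that (i) and (ii)
are equivalent.

Suppose (ii) holds.  Then $a$ is locally constant on each level set of $v$ in
the interior of $\Ysf$.  These level sets are connected.  Indeed, let $y, z$
be interior points with value $t$.  For each $x$ on the segment $[y, z]$, the
function $v$ increases strictly along the broken line from the least corner of
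$\Ysf$ through $x$ to the greatest corner.  This line meets $\{v = t\}$ at one
interior point, which moves continuously from $y$ to $z$ as $x$ does.  Now
define $A$ on $v(\Ysf)$ by requiring $a = A \circ v$ on the diagonal joining
these two corners, and extend it continuously to $\RR$.  Then $a = A \circ v$
in the interior, and hence on $\Ysf$.  So (iii) holds.

Clearly (iii) implies (iv).  If (iv) holds, then $A_k \circ v \to a$ almost
everywhere for some sequence $(A_k)$.  Thus $a$ is a function of $v$ on a set
of full measure.  If $\nabla a$ and $\nabla v$ were independent at an interior
point, then $(v, a)$ would be part of a $C^1$ coordinate system nearby.  By
Fubini's theorem, the set of full measure would then be null in that
neighborhood.  Hence (ii) holds. \qed

\subsection{Proof of Theorem~\ref{t:const}}\label{ss:pconst}

For (i) we use the usual anisotropic construction.  Let $f := F_A \circ v$ and
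fix $\eta > 0$.  Divide $\Ysf$ into boxes $B$ of diameter at most $\eta$, pick
$y_B \in B$, and set $c_B := F_A'(v(y_B))$.  By \eqref{eq:hess}, we can take
the boxes so small that $\| D^2 f + c_B Q_A(y_B) \| \leq c_B \eta$ on $B$ and
$F_A' > c_B / 2$ on $v(B)$.

Let $q_1, \ldots, q_n$ be the eigenvalues of $Q_A(y_B)$.  Cut $B$ with a
rectangular grid aligned with the eigenvectors and having side lengths
$s_i := (\epsilon / (n (|q_i| + \eta)))^{1/2}$.  On each piece, $f$ differs
from its tangent plane at any point of that piece by at most
\begin{equation*}
    \frac{c_B}{2} \sum_i (|q_i| + \eta) s_i^2 = \frac{c_B \, \epsilon}{2}.
\end{equation*}
For small $\epsilon$, each piece is therefore an $(F_A, \epsilon)$-cell.  The
number of pieces in $B$ is
$(1 + o(1)) (n / \epsilon)^{n/2} |B| \prod_i (|q_i| + \eta)^{1/2}$.  Summing
over $B$ and letting $\eta$ tend to zero slowly enough with $\epsilon$ proves
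(i).

For (ii), we can pass to a subsequence along which $\epsilon_k^{n/2} |\cC_k|$
converges to its lower limit $\Lambda$, which we may assume is finite.  Let
$\nu_k$ place mass $\epsilon_k^{n/2}$ at one point of each cell in $\cC_k$.
For rational $M > 0$ and large $k$, let $B_k^M$ be the union of the
exceptional sets that Lemma~\ref{l:reg} assigns to these cells.  Along a
further subsequence, $\nu_k$ converges weakly to a measure $\nu$ of mass
$\Lambda$ and, for every rational $M$, the indicator of $B_k^M$ converges
weak$^*$ in $L^\infty(\mu)$ to some $\rho_M$.

For continuous $\psi \geq 0$, Lemma~\ref{l:reg} gives
\begin{equation*}
    \int_{B_k^M} \psi \diff \mu
    \leq K M \epsilon_k^{n/2} \sum_{C \in \cC_k} \max_C \psi .
\end{equation*}
As the mesh tends to zero, the right side converges to
$KM \int \psi \diff \nu$.  Hence $\rho_M \, \mu \leq K M \nu$.  Writing
$\vartheta$ for the $\mu$-density of the absolutely continuous part of $\nu$,
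we conclude that
\begin{equation}\label{eq:dens}
    \rho_M \leq K M \vartheta \quad \mu\text{-a.e.}
    \qquad \text{and} \qquad
    \int \vartheta \diff \mu \leq \Lambda .
\end{equation}

Next we compare points with the same value.  Let $\bar \mu$ be the image of
$\mu$ under $v$, let $\mu_t$ be the conditional distribution of $\mu$ given
$v = t$, and set $\pi := \int \mu_t \otimes \mu_t \, \bar \mu(\diff t)$.  Both
marginals of $\pi$ equal $\mu$, and $v(y) = v(z)$ for $\pi$-almost all
$(y, z)$.  By Lemma~\ref{l:comp}, for large $k$,
\begin{equation*}
    \mathbf 1_{B_k^M}(y) + \mathbf 1_{B_k^M}(z) \geq 1
    \quad \pi\text{-a.e.\ on } \;
    \Omega_M := \{ |a(y) - a(z)| > K_1 / M^2 \}.
\end{equation*}
Integrate this inequality over any Borel subset of $\Omega_M$.  The marginals
of $\pi$ restricted to that subset have bounded $\mu$-densities, so we can
pass to the limit.  It follows that $\rho_M(y) + \rho_M(z) \geq 1$ for
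$\pi$-almost all $(y,z) \in \Omega_M$.  By \eqref{eq:dens},
$\vartheta(y) + \vartheta(z) \geq 1/(KM)$ there.  Since this holds for every
rational $M$,
\begin{equation*}
    |a(y) - a(z)|^{1/2} \leq K \sqrt{K_1} \, (\vartheta(y) + \vartheta(z))
    \quad \pi\text{-a.e.}
\end{equation*}
Integration now gives
\begin{equation}\label{eq:couple}
    \int \inf_{\alpha \in \RR}
    \left\{ \int |a - \alpha|^{1/2} \diff \mu_t \right\} \bar \mu(\diff t)
    \leq \int |a(y) - a(z)|^{1/2} \diff \pi
    \leq 2 K \sqrt{K_1} \, \Lambda .
\end{equation}

It remains to see that the left side is at least $J^*$.  Restricting $\alpha$
to a fine finite subset of $[\min a, \max a]$, we obtain a bounded Borel
function $A$ such that $J(A)$ is as close as we like to the left side.  This
$A$ can be approximated in $L^1(\bar \mu)$ by continuous functions, and $J$ is
continuous under such approximation because the square root is subadditive.
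Hence \eqref{eq:couple} yields (ii) with $c_n = 1/(2K \sqrt{K_1})$. \qed

\subsection{Proof of Theorem~\ref{t:rate}}\label{ss:prate}

By Lemma~\ref{l:vol}, every cell has volume $O(\epsilon^{(n-1)/2})$.  Hence
$N_\loc(\epsilon)$ is always at least of order $\epsilon^{-(n-1)/2}$.  By
Theorem~\ref{t:const}(i), we always have $N(\epsilon) = O(\epsilon^{-n/2})$.
Since $N_\loc \leq N$, four claims remain.
\begin{enumerate}
    \item[(C1)] If $v$ is quasi-homothetic, then
        $O(\epsilon^{-(n-1)/2})$ tangent planes to $F_A \circ v$ suffice.
    \item[(C2)] If $v$ is not quasi-homothetic, then
        $\liminf \epsilon^{n/2} N(\epsilon) > 0$.
    \item[(C3)] In all cases, $N_\loc(\epsilon) = O(\epsilon^{-(2n-1)/4})$.
    \item[(C4)] If $v$ is not quasi-homothetic, then
        $\liminf \epsilon^{(2n-1)/4} N_\loc(\epsilon) > 0$.
\end{enumerate}

\begin{proof}[Proof of (C1)]
    Let $a = A \circ v$ and $f := F_A \circ v$, and let $\ell_z$ be the
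    tangent plane to $f$ at $z$.  The Cauchy--Schwarz inequality gives
    $(\nabla v \cdot x)^2 \leq r \, x^\top H x$.  So, by \eqref{eq:hess}, $f$
    is concave on $\Ysf$ and $D^2 f \, d = 0$ there.

    Fix an interior point $y$.  Its expansion path is straight and reaches
    the boundary at some $z$.  Hence $y = z - s \, d(z)$, with $s$ bounded
    uniformly in $y$.  The gradient of $f$ is constant on $[y, z]$, so
    $f(y) = \ell_z(y)$.  For any boundary point $z'$ with
    $|z' - z| \leq \eta$,
    \begin{equation*}
        \ell_{z'}(y) - f(y)
        = [\ell_{z'}(z) - f(z)]
          - s \, (\nabla f(z') - \nabla f(z)) \cdot d(z).
    \end{equation*}
    The first term is $O(\eta^2)$.  To bound the second, let
    $x_\tau := z + \tau (z' - z)$.  Because $D^2 f \, d = 0$ and $d$ is
    Lipschitz,
    \begin{equation*}
        (\nabla f(z') - \nabla f(z)) \cdot d(z)
        = \int_0^1 (z' - z)^\top D^2 f(x_\tau) \, (d(z) - d(x_\tau)) \diff \tau
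        = O(\eta^2).
    \end{equation*}
    Let $Z$ be an $\eta$-net of the boundary with $O(\eta^{-(n-1)})$ points,
    and let $w := \min_{z' \in Z} \ell_{z'}$.  Then
    $f \leq w \leq f + O(\eta^2)$ on $\Ysf$.  As $F_A'$ is bounded away from
    zero on compact sets, $w$ is $\epsilon$-accurate when $\eta$ is a small
    multiple of $\sqrt \epsilon$.  The nonempty sets $\{w = \ell_{z'}\}$ are
    the required cells.
\end{proof}

\begin{proof}[Proof of (C2)]
    Suppose that $\epsilon_k^{n/2} N(\epsilon_k) \to 0$ with
    $\epsilon_k \to 0$.  Choose integers $m_k \to \infty$ such that
    $m_k^n \epsilon_k^{n/2} N(\epsilon_k) \to 0$.  Divide $\Ysf$ into $m_k^n$
    equal boxes and intersect them with the cells of an optimal cover.  The
    resulting covers have mesh tending to zero, so Theorem~\ref{t:const}(ii)
    gives $J^* = 0$.  By Lemma~\ref{l:qh}, $v$ is quasi-homothetic.
\end{proof}

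\begin{proof}[Proof of (C3)]
    Divide $\Ysf$ into $O(\eta^{-n})$ boxes $B$ of diameter at most $\eta$
    and pick $y_B \in B$.  Cut each box with $O(\eta^{-(n-1)})$ prisms that
    are parallel to $d(y_B)$ and have cubical cross-sections of side
    $\eta^2$.  This gives $O(\eta^{-(2n-1)})$ convex pieces.

    Fix a piece and a point $z$ in it.  Write each $y$ in the piece as
    \begin{equation*}
        y = z + s \, d(z) + x,
        \qquad
        s := \nabla v(z) \cdot (y - z) / r(z),
    \end{equation*}
    so that $\nabla v(z) \cdot x = 0$.  Since $d(y_B) = d(z) + O(\eta)$, we
    have $s = O(\eta)$ and $x = O(\eta^2)$.  The function
    $\phi(s) := v(z + s \, d(z))$ is strictly increasing for small $|s|$.
    Moreover, $\nabla v(z + s \, d(z)) = (1 - s) \nabla v(z) + O(s^2)$.
    Therefore
    \begin{equation*}
        v(y) = \phi(s) + O(s^2 |x| + |x|^2) = \phi(s) + O(\eta^4),
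    \end{equation*}
    uniformly over pieces.  Extend $\phi$ to an increasing homeomorphism of
    $\RR$.  When $\eta$ is a small multiple of $\epsilon^{1/4}$, the affine
    function $s$ is $\epsilon$-accurate under $\phi^{-1}$ on the piece.
\end{proof}

\begin{proof}[Proof of (C4)]
    By Lemma~\ref{l:qh} and \eqref{eq:third}, there is an interior point
    $y_0$ at which $D^3 v[d,d]$ is not a multiple of $\nabla v$.  It suffices
    to find a closed ball around $y_0$ within which all cells have volume
    $O(\epsilon^{(2n-1)/4})$, since any cover can be intersected with this
    ball.

    If no such ball exists, there is a sequence of cells shrinking to $y_0$
    with $|C| \, \epsilon^{-(2n-1)/4} \to \infty$.  Choose coordinates with
    $H(y_0) = I$, so that $d(y_0) = \nabla v(y_0)$.  By \eqref{eq:vol},
    $\max \{ \sqrt \epsilon, g \} = o(W \epsilon^{1/4})$.  Hence
    $\epsilon^{1/4} = o(W)$ and $g = o(W^2)$.  By Lemma~\ref{l:dir}, along a
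    subsequence, $p$ and $u/W$ converge to a common unit vector $p_0$ that is
    parallel to $d(y_0)$.

    Take the second difference of $P \nabla v$ at $(c + z_0)/2$,
    $(c + z_1)/2$ and their midpoint.  All three points lie in $C'$, so
    \begin{equation*}
        \left| \tfrac{1}{16} P \, D^3 v(y_0)[u,u] + o(W^2) \right|
        \leq 4 g = o(W^2).
    \end{equation*}
    Dividing by $W^2$ and taking limits shows that $D^3 v(y_0)[p_0, p_0]$ is
    a multiple of $p_0$.  This contradicts the choice of $y_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:grid}}\label{ss:pgrid}

Both lower bounds use the following test distributions.  Let $\phi^+$ and
$\phi^-$ be smooth probability densities with compact support in $(0,1)$ and
mean $1/2$, such that the variance of $\phi^+$ exceeds that of $\phi^-$ by
$\delta > 0$.  Concentrating $\phi^+$ near the endpoints and $\phi^-$ near the
midpoint makes $\delta$ as close to $1/4$ as we like.  For a sign vector
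$s \in \{-1, 1\}^n$, let $X^s$ have independent coordinates, the $i$-th having
density $\phi^+$ or $\phi^-$ according to the sign of $s_i$.  If $w$ is affine
in each variable on $[0,1]^n$ and $q$ is a quadratic polynomial, then
\begin{equation}\label{eq:test}
    \EE \, w(X^s) = \EE \, w(X^{-s})
    \quad \text{and} \quad
    \EE \, q(X^s) - \EE \, q(X^{-s}) = \frac{\delta}{2} \sum_i s_i q_{ii}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:gridA}]
    Let $f := F_A \circ v$, so that
    $\sum_i |f_{ii}(y)| = F_A'(v(y)) \, S(y, A(v(y)))$.  Let
    $w \in \mathcal M_h$ interpolate $f - (h^2/16) \sum_i f_{ii}$.  At a
    point with relative coordinates $x \in [0,1]^n$ in its subcube, Taylor's
    theorem gives, uniformly,
    \begin{equation*}
        w - f = \frac{h^2}{2} \sum_i
        \left( x_i (1 - x_i) - \frac18 \right) f_{ii} + o(h^2).
    \end{equation*}
    Each term in parentheses lies in $[-1/8, 1/8]$.  Also
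    $F_A(v \pm \epsilon) - f = \pm (F_A'(v) + o(1)) \epsilon$ uniformly as
    $\epsilon \to 0$.  The upper bound follows.

    Conversely, let $w \in \mathcal M_h$ be $\epsilon_h$-accurate with
    $\epsilon_h \to 0$, and fix $y \in \Ysf$.  Applying \eqref{eq:test} on a
    subcube containing $y$ gives
    \begin{equation*}
        \frac{\delta h^2}{2} \sum_i s_i f_{ii}(y) + o(h^2)
        \leq 2 \, (F_A'(v(y)) + o(1)) \, \epsilon_h .
    \end{equation*}
    Maximizing over $s$ and $y$ and letting $\delta \uparrow 1/4$ gives the
    lower bound.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gridF}]
    The upper bound follows from \eqref{eq:gridA}.  For the lower bound,
    suppose that $w_h \in \mathcal M_h$ is $\kappa h^2$-accurate under some
    transformation $F_h$ along a sequence $h \to 0$.  We must show that the
    right side of \eqref{eq:gridF} is at most $\kappa$.  Fix $t$ strictly
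    between $\min v$ and $\max v$.  In Steps 1--3 we find an $\alpha$ such
    that
    \begin{equation}\label{eq:level}
        S(y, \alpha) \leq 16 \kappa
        \quad \text{for all } y \in \Ysf \text{ with } v(y) = t .
    \end{equation}

    Call a point of this level set \emph{generic} if it is interior to $\Ysf$
    and $v_1 / v_2$ is irrational there.  Generic points are dense in the
    level set.  Indeed, any ball around a point of the level set contains
    interior points with values above and below $t$, and hence one with value
    $t$.  In addition, the derivative of $v_1 / v_2$ along the tangent vector
    $x = v_2 e_1 - v_1 e_2$ is $-x^\top H x / v_2^2 \neq 0$.

    Given a generic $y$, let $b := \nabla v(y)$, let $y_h$ be a nearest grid
    point, and put
    \begin{equation*}
        u_h(x) := \frac{v(y_h + hx) - t}{h},
        \qquad
        \Phi_h(z) := F_h(t + hz).
    \end{equation*}
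    Uniformly on bounded sets,
    \begin{equation}\label{eq:blow}
        u_h(x) = \tau_h + b_h \cdot x
                 + \frac{h}{2} \, x^\top D^2 v(y) \, x + o(h)
        \quad \text{and} \quad
        \nabla u_h \to b,
    \end{equation}
    where $\tau_h := u_h(0)$ is bounded and $b_h := \nabla v(y_h) \to b$.
    Passing to a subsequence, we take $\tau_h \to \tau$.  Accuracy means that
    \begin{equation}\label{eq:sand}
        \Phi_h(u_h(x) - \kappa h) \leq w_h(y_h + hx)
        \leq \Phi_h(u_h(x) + \kappa h).
    \end{equation}
    Since $y$ is generic, $\{ \tau + b \cdot k : k \in \ZZ^n \}$ is dense in
    $\RR$.

    \smallskip \noindent
    \emph{Step 1: $\Phi_h$ is nearly affine.}  Fix one generic point $\bar y$
    and use the notation above for it.  Along the edge from $k \in \ZZ^n$ to
    $k + e_1$, the middle term in \eqref{eq:sand} is an affine function
    $L_{k,h}$ of $z = \tau_h + b_h \cdot x$.  By \eqref{eq:blow}, there is a
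    constant $c_k$ such that, along this edge,
    \begin{equation*}
        \Phi_h(z - c_k h) \leq L_{k,h}(z) \leq \Phi_h(z + c_k h).
    \end{equation*}
    As $\Phi_h$ is strictly increasing, $L_{k,h}$ has positive slope for
    small $h$, and
    \begin{equation*}
        L_{k,h}^{-1} \circ \Phi_h = \id + O(h)
        \quad \text{on} \quad
        I_k := \tau + b \cdot k + [b_1/4, \, 3 b_1/4].
    \end{equation*}
    Suppose $I_k \cap I_{k'}$ has positive length.  Evaluating at its
    endpoints shows that the affine map $L_{k,h}^{-1} \circ L_{k',h}$ equals
    $\id + O(h)$ on bounded sets.  By density, every bounded interval is
    covered by a finite chain of such overlapping intervals starting from
    $I_0$.  Hence $L_{0,h}^{-1} \circ \Phi_h = \id + O(h)$ on bounded sets.

    Composing both $F_h$ and $w_h$ with $L_{0,h}^{-1}$ preserves our
    hypotheses.  So we can assume that
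    \begin{equation}\label{eq:psi}
        \Phi_h(z) = z + h \, \psi_h(z),
    \end{equation}
    where $\psi_h = O(1)$ on bounded sets.  Along a subsequence, $\psi_h$
    converges to some $\psi$, weak$^*$ in $L^\infty$ on every bounded
    interval.  We keep this $\psi$ for all generic points, which is
    legitimate because $\Phi_h$ does not depend on the point.

    \smallskip \noindent
    \emph{Step 2: a linear inequality for $\psi$.}  Take any generic $y$.  By
    \eqref{eq:sand} and the first identity in \eqref{eq:test},
    \begin{equation*}
        \EE \, \Phi_h(u_h(k + X^s) - \kappa h)
        \leq \EE \, \Phi_h(u_h(k + X^{-s}) + \kappa h).
    \end{equation*}
    Insert \eqref{eq:psi} and divide by $h$.  Using \eqref{eq:blow} and the
    second identity in \eqref{eq:test}, we get
    \begin{multline*}
        \frac{\delta}{2} \sum_i s_i v_{ii}(y)
        + \EE \, \psi_h(u_h(k + X^s) - \kappa h) \\
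        - \EE \, \psi_h(u_h(k + X^{-s}) + \kappa h)
        \leq 2 \kappa + o(1).
    \end{multline*}
    The functions $u_h$ converge locally in $C^1$ to $\tau + b \cdot x$, and
    $b_1 > 0$.  Changing variables in the first coordinate shows that the
    densities of the two random arguments converge in $L^1$, with uniformly
    bounded supports.  We can therefore pass to the limit.  With
    \begin{equation*}
        \Psi_s(z) := \EE \, \psi(z + b \cdot X^s)
                   - \EE \, \psi(z + b \cdot X^{-s}),
    \end{equation*}
    the result is
    \begin{equation}\label{eq:lin}
        \frac{\delta}{2} \sum_i s_i v_{ii}(y) + \Psi_s(z) \leq 2 \kappa
    \end{equation}
    for all $z = \tau + b \cdot k$.  Since $\Psi_s$ is continuous,
    \eqref{eq:lin} holds for all $z \in \RR$.  Since $\Psi_{-s} = -\Psi_s$,
    it also shows that each $\Psi_s$ is bounded.

    \smallskip \noindent
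    \emph{Step 3: averaging.}  The densities of $b \cdot X^s$ and
    $b \cdot X^{-s}$ are smooth, have compact support and share the same
    mean.  Their difference is therefore $m_s''$ for a smooth, compactly
    supported $m_s$.  We have
    \begin{equation*}
        \Psi_s(z) = \int \psi(z + x) \, m_s''(x) \diff x,
        \qquad
        \int m_s = \frac12 \int x^2 m_s''(x) \diff x
                 = \frac{\delta}{2} \sum_i s_i b_i^2 .
    \end{equation*}
    Let $(\bar m, \bar \Psi)$ be the pair obtained from $\bar y$, the sign
    vector $(1, \ldots, 1)$ and one fixed choice of test densities.  Then
    $\int \bar m > 0$.  Choose $R_j \to \infty$ such that the mean of
    $\bar \Psi$ over $[0, R_j]$ converges, and write the limit as
    $\alpha \int \bar m$.  The identity $m_s'' * \bar m = \bar m'' * m_s$
    gives
    \begin{equation*}
        \int \Psi_s(z + x) \, \bar m(x) \diff x
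        = \int \bar \Psi(z + x) \, m_s(x) \diff x
        \qquad (z \in \RR).
    \end{equation*}
    Average over $z \in [0, R_j]$.  Because $\Psi_s$ and $\bar \Psi$ are
    bounded, the shifts by $x$ have no effect in the limit, and the mean of
    $\Psi_s$ converges to $\alpha \int m_s$.  Averaging \eqref{eq:lin} in the
    same way yields
    \begin{equation*}
        \frac{\delta}{2} \sum_i s_i
        \left( v_{ii}(y) + \alpha \, v_i(y)^2 \right) \leq 2 \kappa .
    \end{equation*}
    The number $\alpha$ does not depend on $y$, $s$ or $\delta$.  Maximizing
    over $s$ and letting $\delta \uparrow 1/4$ proves \eqref{eq:level} at
    generic points, and hence on the whole level set.

    \smallskip \noindent
    \emph{Step 4: joining the levels.}  Let $\alpha(t)$ satisfy
    \eqref{eq:level}.  These numbers are bounded, since the $v_i$ are bounded
    away from zero.  The two extreme level sets are single corners of $\Ysf$,
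    so taking limit points extends \eqref{eq:level} to all $t \in v(\Ysf)$.

    Fix $\eta > 0$.  By compactness, each $t$ has a neighborhood such that
    $S(y, \alpha(t)) \leq 16 \kappa + \eta$ whenever $v(y)$ lies in it.  Take
    a finite subcover of $v(\Ysf)$ and average the corresponding numbers
    $\alpha(t)$ with a partition of unity.  Since $S$ is convex in its second
    argument, this gives a continuous $A$ with
    $S(y, A(v(y))) \leq 16 \kappa + \eta$ on $\Ysf$.  Letting
    $\eta \downarrow 0$ completes the proof.
\end{proof}

\end{document}
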